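\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\MM}{\mathbb M}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\halmos}{\hfill$\Box$\medskip}
\begin{document}

{\LARGE Estimating the period of a discontinuous signal in discrete time: lattice limit experiments and efficiency under unknown shape\par}
\vskip0.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract: } A periodic signal with finitely many jumps (at least one), Lipschitz between them, is read at integer times. It drives a diffusion or a nonlinear autoregression which is observed up to time $n$. The coefficients are known and Lipschitz, the noise level is bounded away from $0$ and $\infty$, and the unknown frequency lies in $(0,\frac12)$. Gaussian regression on an equidistant design is a special case.

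For almost every frequency, no local scale produces a nondegenerate limit experiment. If the noise level is constant or the dynamics is contracting, local models at scale $n^{-2}$ converge along subsequences to experiments built on planar lattices. Under the same condition, and a continuous positive prior density for the frequency, we find the exact asymptotic Bayes risk for every bounded loss. The jump positions may be known or have a continuous prior density, and the bound is attained without further knowledge of the shape. For known jump positions, the optimal limiting probability of an error above $Mn^{-2}$ is asymptotic to $\gamma/(4M)$, where $\gamma$ depends on these positions only.

Without any ergodicity condition, a rate $\psi(n)/n^2$ with $\psi\ge1$ nondecreasing is attainable at almost every frequency if and only if $\sum 1/(n\psi(n))<\infty$. One estimator attains all these rates without knowing the shape. \quad{\bf MSC: 62F12, 62B15, 62M05, 11K60}
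\vskip0.5cm

Let $S$ be a $1$-periodic function with jumps. Let $\vartheta>2$ be an unknown period and $\om=1/\vartheta$ the frequency. We feed the values $S(i\om)$, $i=1,2,\ldots$, either into a continuously observed diffusion
\begin{equation}\label{D}
d\xi_t=\big[S(\lceil t\rceil\om)+b(\xi_t)\big]\,dt+\si(\xi_t)\,dW_t ,\qquad 0\le t\le n,
\end{equation}
or into the autoregression
\begin{equation}\label{E}
\xi_i=\xi_{i-1}+S(i\om)+b(\xi_{i-1})+\si(\xi_{i-1})(W_i-W_{i-1}),\qquad 1\le i\le n .
\end{equation}
The starting point is fixed. For $b(x)=-x$ and constant $\si$, (\ref{E}) is the usual model of sampled data, $\xi_i=S(i/\vartheta)+\mbox{noise}$. All results hold for both models.

H\"opfner and Kutoyants [HK 10] treat (\ref{D}) with $t$ in place of $\lceil t\rceil$ and with known shape. They show that jumps improve the local scale from $n^{-3/2}$ to $n^{-2}$, and that the limit is the Brownian change point experiment of Ibragimov and Khasminskii [IH 81]. Maximum likelihood and Bayes estimators for that model are studied in [HK 11]. For unknown smooth shapes, efficient inference at rate $n^{-3/2}$ is due to Golubev [G 88]; see Castillo [C 07] and Serra [S 26], and Gassiat and L\'evy-Leduc [GL 06] for discrete time. We ask what remains of the theory at scale $n^{-2}$ when the signal is sampled and its shape is unknown.

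The difficulty appears already for $\si\equiv1$. A jump at phase $r$ distinguishes $\om$ from $\om+hn^{-2}$, $h>0$, through the integer pairs $(i,k)$ with
$$
1\le i\le n,\qquad 0<k+r-i\om\le ih/n^2 .
$$
These are the integer points of a triangle of length $n$ and area $h/2$. In continuous time the likelihood sees the area. Here it sees the number of points, which is typically bounded, obeys no law of large numbers, and keeps changing with $n$. We shall therefore index the limit experiments by lattices. A fixed typical $\om$ has many limit experiments. When $\om$ has a density the lattice has a limit law, and this is enough for an exact theory of efficiency.

The closest statistical work known to us is by Hall and Raimondo. In [HR 97] they characterize, by a series test, the almost sure rates at which a random line can be recovered from the colouring it induces on a square grid. In [HR 98] they bound average errors for curves up to logarithmic factors. Theorem 1.4 below is a series test of their type, for a noisy signal of unknown shape and for arbitrary estimators. We know of no earlier limit experiment or efficiency theorem for the present problem. The equidistribution of the lattices is not new in substance: see [EM 04], [MS 10], and [SV 18, theorem 1.1] with the references there. We include a short proof of the version we need.

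We do not treat unknown coefficients $b,\si$. Nor do we treat discrete observation of the diffusion of [HK 10] itself, whose increments integrate the signal over each sampling interval.

\section*{1. Main results}

We always assume

{\bf (H0)} \ $S$ is right continuous with smallest period $1$. It has jumps $\rho_j\ne0$ at $0\le r_1<\ldots<r_\ell<1$, where $\ell\ge1$, and is Lipschitz between them.

{\bf (H1)} \ $b$ and $\si$ are known and Lipschitz, and $0<\inf\si\le\sup\si<\infty$.

For limit laws we add

{\bf (H2)} \ Either $\si$ is constant, or there is $\kappa<1$ such that any two solutions with the same input and the same $W$, started at $x$ and $x'$, satisfy $E|\xi_1-\xi_1'|^2\le\kappa^2|x-x'|^2$.

For example, (H2) holds in both models if $b(x)=-x$ and $\si$ has Lipschitz constant less than $1$.

For $i-1<t\le i$ put $\si_t=\si(\xi_t)$ in (\ref{D}) and $\si_t=\si(\xi_{i-1})$ in (\ref{E}). If the true inputs $s_i$ are replaced by $s_i+\delta_i$, the likelihood ratio is
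\begin{equation}\label{LR}
\exp\sum_{i=1}^n\Big(\delta_iA_i-\tfrac12\delta_i^2B_i\Big),\qquad
A_i=\int_{i-1}^i\frac{dW_t}{\si_t},\quad B_i=\int_{i-1}^i\frac{dt}{\si_t^2}.
\end{equation}
Write $r=(r_1,\ldots,r_\ell)$. Moving the jumps to $r'$ gives the signal
$$
S_{r'}(x)=S(x)+\sum_j\rho_j\big(\lfloor x-r'_j\rfloor-\lfloor x-r_j\rfloor\big).
$$
For $h\in\R$ and $z\in\R^\ell$, let $Z_n(h,z)$ be the likelihood ratio of $(\om+h/n^2,\,S_{r+z/n})$ with respect to $(\om,S)$. The case of known shape is $z=0$.

{\bf The lattices.} Let $G$ be the closed subgroup of $\T^\ell=(\R/\Z)^\ell$ generated by $r$, and $G_0$ its identity component. The group $G/G_0$ is finite and cyclic. Let $\nu$ be Haar measure on $G\times G$, conditioned on the event that the two coordinates together generate $G/G_0$. We consider points
$$
\la=(x,y,s,u,v),\qquad 0<x,y\le1<x+y,\quad 0<s<1,\quad u,v\in G,
$$
under the probability measure
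$$
\MM(d\la)=\frac6{\pi^2}\,\frac{dx\,dy}{xy}\,ds\;\nu(du,dv).
$$
To $\la$ we attach $\ell$ translates of a lattice of covolume $1$ in the $(t,w)$-plane:
$$
\Lambda_j(\la)=(\Z-v_j)\,\Big(x,-\frac sy\Big)+(\Z+u_j)\,\Big(y,\frac{1-s}x\Big).
$$
For irrational $\om$, let $a/q<\om<a'/q'$ be its neighbours among the fractions with denominator at most $n$. Put
$$
\la_n(\om)=\big(q/n,\;q'/n,\;qq'(\om-a/q),\;qr,\;q'r\big).
$$
The vectors $(q,a)$, $(q',a')$ form a basis of $\Z^2$, and $(0,1)=q(q',a')-q'(q,a)$. Hence
\begin{equation}\label{lat}
\Lambda_j(\la_n(\om))=\big\{\big(i/n,\;n(k+r_j-i\om)\big):\ i,k\in\Z\big\}.
\end{equation}
We call $\la$ {\it generic} if the following hold. No point of any $\Lambda_j$ other than the origin lies on the lines $t=0$, $t=1$ or $w=0$. The origin belongs to $\Lambda_j$ only if $r_j=0$. No two points with $0<t<1$, from the same or from different $\Lambda_j$, have the same $t$. By lemma 2.2, $\MM$-almost every $\la$ is generic.

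We call $\om$ {\it admissible} if $S$ is continuous at all points $r_j-m\om$, $m\ge1$. This excludes a countable set which contains the rationals.

{\bf The limit experiments.} Assume (H2). To the points $P=(t,w)\in\Lambda_j(\la)$ with $0<t\le1$ attach independent marks
$$
X_P=\operatorname{sgn}(w)\,\rho_jA-\tfrac12\rho_j^2B .
$$
Here $(A,B)$ has the law of $(A_0,B_0)$ for the process started in the infinite past (lemma 2.3), with input $S(r_j-m\om)$ at time $-m<0$. The input at time $0$ is $S(r_j-)$ if $w>0$, and $S(r_j)$ if $w<0$. For constant $\si$, the mark is simply ${\cal N}(-\rho_j^2/2\si^2,\rho_j^2/\si^2)$.

Say that $(h,z)$ {\it switches} $P$ if exactly one of the inequalities $w\le0$ and $w\le ht-z_j$ holds. Define
\begin{equation}\label{Z}
Z(h,z)=Z^{\om,\la}(h,z)=\exp\sum_{P\mbox{\scriptsize\ switched by }(h,z)}X_P .
\end{equation}
Throughout, $p$ is a continuous positive probability density on $[0,\frac12]$.

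{\bf 1.1 Theorem: } Assume (H0)+(H1), and in a) and b) also (H2).

a) Along some subsequence, let irrational $\om_n$ tend to an admissible $\om$, and let $\la_n(\om_n)$ tend to a generic $\la$. Then the likelihood ratios $Z_n$ at $\om_n$ converge in law to $Z^{\om,\la}$ in $L^1_{loc}(\R^{1+\ell})$. Finite dimensional distributions converge at all $(h,z)$ for which, for each $j$, the segment $w=ht-z_j$, $0<t\le1$, misses $\Lambda_j$.

b) If $\om$ has density $p$, then $(\om,\la_n(\om),Z_n)$ converges in law, along the full sequence, to $(\om,\la,Z^{\om,\la})$. Here $\la$ has law $\MM$ and is independent of $\om$.

c) For almost every $\om$, each point of the support of $\MM$ is a cluster point of $(\la_n(\om))_n$. For such $\om$ and known $S$, there is no sequence $\delta_n\to0$ for which the local models $\{P^n_{\om+\delta_nh}\}$ converge to an experiment $\{P_h:h\in\R\}$ with some $P_h$ neither equal to $P_0$ nor singular to it.

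For constant $\si$, the variance of $\log Z(h,0)$ is $\si^{-2}\sum_j\rho_j^2N_j(h)$, where $N_j(h)$ counts the points of $\Lambda_j$ inside the triangle with vertices $(0,0)$, $(1,0)$, $(1,h)$. Replacing $N_j(h)$ by the area $|h|/2$ gives the limit experiment of [HK 10, theorem 1.2], written in terms of the frequency.

We turn to estimation. Define two random probability densities on $\R$ by
$$
\pi_0(h)\propto Z(h,0),\qquad \pi_1(h)\propto\int Z(h,z)\,dz .
$$
We shall see that both exist almost surely and have a first moment. For a bounded measurable loss $g$, put
$$
R_k(g,S)=E\,\inf_{t\in\R}\int g(t-h)\,\pi_k(h)\,dh,\qquad k=0,1,
$$
where the expectation is over $\om\sim p$, $\la\sim\MM$ and the marks.

{\bf 1.2 Theorem: } Assume (H0)+(H1)+(H2), and let $g$ be bounded and measurable.

a) (Known jump positions.) With the infimum over all estimators, which may use $S$,
$$
\lim_{n\to\infty}\ \inf_T\int E_{\om,S}\;g\big(n^2(T-\om)\big)\,p(\om)\,d\om=R_0(g,S).
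$$
This limit is attained by estimators which use nothing about $S$ except $r$.

b) (Unknown shape.) For every $S$ and every continuous density $p'$ with compact support in $\{0<r_1'<\ldots<r_\ell'<1\}$,
$$
\lim_{n\to\infty}\ \inf_T\iint E_{\om,S_{r'}}\;g\big(n^2(T-\om)\big)\,p(\om)\,p'(r')\,d\om\,dr'=\int R_1(g,S_{r'})\,p'(r')\,dr' .
$$
One sequence of estimators, depending only on $g,b,\si$, attains this limit for all $S$, $p$ and $p'$.

c) There is an estimator $\om_n^*$, depending only on $b,\si$, such that for every $S$, when $\om$ has density $p$,
$$
n^2(\om_n^*-\om)\ \longrightarrow\ \int h\,\pi_1(h)\,dh\qquad\mbox{in law.}
$$

Thus only the positions of the jumps affect efficiency as nuisance parameters. Nothing is lost by not knowing their number, their heights or the continuous part of the signal.

In the Brownian change point experiment, estimation errors have exponential tails. This changes in the lattice experiments. For $u\in\T^\ell$, the set $W(u)=\bigcup_j(u_j+\Z)$ cuts $\R$ into intervals, which we take closed on the left. The one or two intervals whose closure contains $0$ are the {\it windows} of $u$. Put
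$$
\gamma=\frac6{\pi^2}\int\sum_{V\mbox{\scriptsize\ window of }u}|V|^2\ \nu(du,dv)\ >0 .
$$

{\bf 1.3 Theorem: } Under (H0)+(H1)+(H2),
$$
R_0\big(1_{\{|\cdot|>M\}},S\big)\ \sim\ \frac{\gamma}{4M}\qquad\mbox{as }M\to\infty .
$$

The constant does not depend on $p$, $b$, $\si$ or the jump heights. For a single jump, $\gamma=12/\pi^2$ if $r_1=0$, and $\gamma=6/\pi^2$ if $r_1$ is irrational. It follows that under the prior $p$, every limit law of $n^2(T_n-\om)$, for any estimators $T_n$, has infinite first absolute moment.

The last theorem concerns fixed $\om$ and does not need (H2).

{\bf 1.4 Theorem: } Assume (H0)+(H1), and let $\psi\ge1$ be nondecreasing.

a) If $\sum_n1/(n\psi(n))<\infty$, then for almost every $\om\in(0,\frac12)$ the estimator $\om_n^*$, which does not use $S$, satisfies
$$
n^2(\om^*_n-\om)/\psi(n)\ \longrightarrow\ 0\qquad P_{\om,S}\mbox{-almost surely.}
$$

b) If the series diverges, then for any estimators $T_n$, which may use $S$, and for almost every $\om$,
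$$
\limsup_{n\to\infty}\ P_{\om,S}\big(n^2|T_n-\om|>M\psi(n)\big)=1\qquad\mbox{for all }M>0 .
$$

So $n^{-2}(\log n)^{1+\epsilon}$ is attainable almost everywhere, whereas $n^{-2}$ and $n^{-2}\log n$ are attainable only on null sets. This is compatible with theorem 1.2 because the bad sample sizes depend on $\om$.

Theorem 1.1 is proved in section 2, theorem 1.2 in section 3, and theorems 1.3 and 1.4 in section 4.

\section*{2. Proofs: lattices and local models}

We write $\|x\|$ for the distance from $x$ to $\Z$, and $e(x)=\exp(2\pi\sqrt{-1}\,x)$. Positive constants $c,C$ may change from line to line.

By (H1), $c\le B_i\le C$. Let $P,P'$ be the laws of the observation under two input sequences at Euclidean distance $d$. Pinsker's inequality and the exponential martingales in (\ref{LR}) give
\begin{equation}\label{basic}
\|P-P'\|_{TV}\le Cd,\qquad \int\!\sqrt{dP\,dP'}\le e^{-cd^2},\qquad E\exp\sum_ia_iA_i\le\exp\Big(C\sum_ia_i^2\Big),
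\end{equation}
the last for deterministic $a_i$.

The {\it breakpoints} are the numbers $(k+r_j)/i$, with $1\le i\le n$, $k\in\Z$, $1\le j\le\ell$, counted with multiplicity. Let $N(\om,\om')$ be their number in $(\om\wedge\om',\om\vee\om']$. By (\ref{lat}), the breakpoints are the numbers $\om+h/n^2$ where $h=w/t$ is the {\it slope} of a lattice point with $0<t\le1$.

For $n\ge4$, let $q_n(\om)$ be the least $q\ge1$ with $\|q\om\|\le4/n$. By Dirichlet's theorem, $q_n(\om)\le n/4$.

{\bf 2.1 Lemma: } a) The set $\{\om\in[0,1]:q_n(\om)\le Q\}$ has measure at most $8Q/n$.

b) Let $q=q_n(\om)$. Of any $q$ consecutive points $i\om$, an arc of length $L\le1$ contains between $qL-3$ and $qL+3$.

c) If $12/(nq_n(\om))\le\delta\le1/n$, then $N(\om,\om\pm\delta)\ge n^2\delta/16$.

{\bf Proof: } For each $q$, the set $\{\|q\om\|\le4/n\}$ has measure at most $8/n$. This gives a).

By minimality of $q$, the integer nearest to $q\om$ is prime to $q$. So $q$ consecutive points are within $4/n\le1/q$ of the respective points of a shifted grid of mesh $1/q$. This gives b).

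Every $i\in(n/2,n]$ with $i\om\in[r_1-n\delta/2,r_1)$ modulo $1$ produces a breakpoint in $(\om,\om+\delta]$. This range of $i$ contains at least $n/(4q)$ blocks of length $q$. By b), each block contributes at least $qn\delta/2-3\ge qn\delta/4$. For $\om-\delta$, use the arc $[r_1,r_1+n\delta/2)$. \halmos

In the next lemma, the coordinates $(x,y,s)$ correspond to the section of the horocycle flow in [AC 14], and the use of Kloosterman sums follows [BCZ 00].

{\bf 2.2 Lemma: } Sum over all pairs of neighbours $a/q<a'/q'$ in $[0,1]$ with denominators at most $n$. Then, weakly,
\begin{equation}\label{farey}
n^{-2}\sum\delta_{(a/q,\;q/n,\;q'/n,\;qr,\;q'r)}\ \longrightarrow\ \frac6{\pi^2}\;d\om\;1_{\{x,y\le1<x+y\}}\,dx\,dy\;\nu(du,dv).
\end{equation}
If $\om$ has any density on $[0,1]$, then $(\om,\la_n(\om))$ converges in law to $(\om,\la)$, with $\la\sim\MM$ independent of $\om$. Moreover $\MM$-almost every $\la$ is generic.

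{\bf Proof: } 1) Pairs of neighbours correspond to coprime pairs with $q,q'\le n<q+q'$, and $a\equiv-\overline{q'}$ modulo $q$, where the bar denotes the inverse. The total mass in (\ref{farey}) tends to $3/\pi^2$. It therefore suffices to integrate
$$
1_{\cal R}(x,y)\;e(m\om+k\cdot u+l\cdot v),\qquad m\in\Z,\quad k,l\in\Z^\ell,
$$
for compact rectangles $\cal R$ inside the triangle.

Let $m\ne0$ and fix $q$, which is of order $n$. Split the range of $q'$ into $O(1)$ intervals of length at most $q$. On each of them, $q'\mapsto e(q'\,l\cdot r)$ has a Fourier expansion modulo $q$ whose coefficients have absolute sum $O(\log n)$. The Weil bound ([E 61]) states that
$$
\Big|\sum_{j\bmod q,\ (j,q)=1}e\big((m\bar j+m'j)/q\big)\Big|\le d(q)\,(m,m',q)^{1/2}q^{1/2},
$$
where $d(q)$ is the number of divisors. So the sum over $q'$ is $O(n^{1/2+\epsilon})$, and the integral tends to $0$.

For $m=0$, M\"obius inversion and dominated convergence give the limit
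$$
|{\cal R}|\ \sum_{d\ge1}\mu(d)\,d^{-2}\;1\{d\,k\cdot r\in\Z,\ d\,l\cdot r\in\Z\}.
$$
The indicator is a Fourier coefficient of Haar measure on $dG\times dG$. With $D=|G/G_0|$, the subgroup $dG$ has index $(d,D)$ in $G$. Hence the limit measure in $(u,v)$ has mass $6/\pi^2$, and its density on $G\times G$ is
$$
\sum_d\mu(d)\frac{(d,D)^2}{d^2}1\{u,v\in dG\}=\prod_{\varpi\nmid D}(1-\varpi^{-2})\prod_{\varpi\mid D}\big(1-1\{u,v\in\varpi G\}\big),
$$
with products over primes. This measure is $\frac6{\pi^2}\nu$, which proves (\ref{farey}).

2) The interval between two neighbours has length $n^{-2}/(xy)$, and $s$ is uniform on it. So (\ref{farey}) gives the second assertion for continuous densities. Approximation in $L^1$ extends it to all densities.

3) Let $\chi(u)$ be $u_j$ with $r_j\ne0$, or $u_j-u_k$ with $j\ne k$. This is a nontrivial homomorphism $G\to\T$. If it is nontrivial on $G_0$, its law has no atoms. Otherwise it cannot vanish on two elements which generate $G/G_0$. In both cases $(\chi(u),\chi(v))\ne(0,0)$ $\nu$-almost surely. For such $(u,v)$, each of the countably many coincidences excluded by genericity confines $(x,y,s)$ to a null set. \halmos

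{\bf 2.3 Lemma: } Assume (H1)+(H2), and let the inputs lie in a fixed bounded set. Let $(A_i^m,B_i^m)$ be computed from the solution restarted at $0$ at time $i-m$. This pair depends only on the last $m$ inputs and on the increments of $W$ over $[i-m,i]$. It is $L^2$-continuous in these inputs, and within $C\kappa^m$ of $(A_i,B_i)$ in $L^2$. For inputs indexed by all times $\le0$, $(A_0^m,B_0^m)$ converges in $L^2$ as $m\to\infty$.

{\bf Proof: } For constant $\si$ the pair does not depend on the state or the input. Otherwise, Gronwall's lemma shows that $(\xi_1,A_1,B_1)$ is a Lipschitz function of starting point and input, with values in $L^2$. By (H2), $\|\xi_i\|_{L^2}\le\kappa\|\xi_{i-1}\|_{L^2}+C$, so all solutions considered are bounded in $L^2$. Also by (H2), the $L^2$-distance of two solutions shrinks by the factor $\kappa$ at each step. The assertions follow. \halmos

{\bf 2.4 Proof of theorem 1.1: } 1) Let $(h,z)$ range over a compact set. By (\ref{lat}), the input at time $i$ changes by $\pm\rho_j+O(1/n)$ if $i$ belongs to a switched point of $\Lambda_j(\la_n(\om_n))$. The sign is that of $w$. At all other times the change is $O(1/n)$.

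Let $\widetilde Z_n$ be the likelihood ratio (\ref{LR}) with the terms $O(1/n)$ deleted. By (\ref{basic}), uniformly on compacts,
\begin{equation}\label{tilde}
E\,|Z_n(h,z)-\widetilde Z_n(h,z)|=O(n^{-1/2}).
\end{equation}

Fix a box $(0,1]\times[-H,H]$ with no limit point on its horizontal sides. Since $\la$ is generic, the finitely many lattice points in the box converge to those of the $\Lambda_j(\la)$. Their indices $i$ tend to infinity, and so do the distances between these indices.

For such an index, $S((i-m)\om_n)\to S(r_j-m\om)$ for $m\ge1$, because $\om$ is admissible. The input $S(i\om_n)$ tends to $S(r_j-)$ if $w>0$, and to $S(r_j)$ if $w<0$. For fixed $m$ the pairs $(A_i^m,B_i^m)$ are eventually independent, and they converge in law. Letting $m\to\infty$ in lemma 2.3, the terms of $\log\widetilde Z_n$ converge jointly to the marks $X_P$. With (\ref{tilde}), this proves a).

Part b) follows from a), lemma 2.2 and Skorohod's representation theorem.

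2) Let $O$ be open with $\MM(O)>0$. The set of $\om$ with $\la_n(\om)\notin O$ for all $n\ge n_0$ is null: otherwise the uniform density on this set would contradict lemma 2.2. A countable base of open sets gives the first assertion of c).

3) By lemmas 2.1 and 2.2, with $\MM$-probability at least $1-96/H$ there are at least $H/16$ slopes in each of $[-H,0]$ and $[0,H]$. So almost surely there are infinitely many slopes of each sign. Slopes do not accumulate in $\R$; let $h_-<0<h_+$ be those nearest to $0$.

Increasing $s$ by $s'$ subtracts $s'/(xy)$ from every slope. Hence the law of $h_+/h_-$ has no atoms. Fix two generic points of the support of $\MM$, with infinitely many slopes of each sign, and with different values of $h_+/h_-$.

4) Let $\om$ be irrational and have both points as cluster points. Suppose that a scale $\delta_n>0$ as in c) exists. The Hellinger affinity between $\om$ and $\om+\delta_nh$ then has a limit $\alpha(h)$ for every $h$, and $0<\alpha(h_0)<1$ for some $h_0$. Pass to a subsequence along which $\la_n(\om)$ tends to one of the two points and $n^2\delta_n\to c_0\in[0,\infty]$. Let $d_n(h)$ be the distance between the two input sequences.

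For a small $\epsilon_0>0$, a shift of phase by at most $\epsilon_0$ which crosses a jump changes $S$ by at least $\min_j|\rho_j|/2$. So $d_n^2(h)\ge cN(\om,\om+\delta_nh)$ if $\delta_n|h|\le\epsilon_0/n$. If $\delta_n|h|>\epsilon_0/n$, put $m=\lfloor\epsilon_0/(\delta_n|h|)\rfloor$, which tends to infinity. By equidistribution of $(i\om)$, a positive fraction of the indices in $(m/2,m]$ cross a jump, so $d_n^2(h)\ge cm$.

Thus $c_0=\infty$ would give $d_n(h_0)\to\infty$, and $\alpha(h_0)=0$ by (\ref{basic}). Also $c_0=0$ would give $d_n(h_0)\to0$ and $\alpha(h_0)=1$. Hence $0<c_0<\infty$. Then $\alpha(h)=1$ for $c_0h\in(h_-,h_+)$, and $\alpha(h)<1$ for $c_0h\notin[h_-,h_+]$. So $\alpha$ determines $h_+/h_-$, which contradicts the choice of the two points. \halmos

\section*{3. Proofs: efficient estimation without the shape}

For almost every $\om$ there is $c>0$ with
\begin{equation}\label{dioph}
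\|k\om\|\ge ck^{-2},\qquad\|k\om-r_j\|\ge ck^{-2}\qquad(k\ge1),
\end{equation}
by Borel--Cantelli. For almost every $\om$, the discrepancy of $(i\om)_{i\le n}$ is also $O(n^{-1/2})$ ([KN 74, chapter 2]). We consider only such $\om$. Then $q_n(\om)\ge c\sqrt n$. By Koksma's inequality, the average of a function over these points differs from its integral by $O(n^{-1/2})$ times its total variation.

Subtracting the known drift from the increments of $\xi$ gives $Y_i=S(i\om)+\int_{i-1}^i\si_t\,dW_t$. The variables $B_i$ and $A_i^*=A_i+S(i\om)B_i$ are also observed.

Let ${\cal A}_n\subset\R^n$ be deterministic sets whose size is polynomial in $n$. By (\ref{basic}) and Borel--Cantelli, almost surely for large $n$,
\begin{equation}\label{union}
\Big|\sum_ia_iA_i\Big|+\Big|\sum_ia_i\big(Y_i-S(i\om)\big)\Big|\le C\,|a|\sqrt{\log n}\qquad\mbox{for all }a\in{\cal A}_n ,
\end{equation}
where $|a|$ is the Euclidean norm. The index sets and signs used below depend on the data. However, each is determined by the signs of $O(n^2)$ fixed affine functions of at most four real parameters. They therefore range over a deterministic family of polynomial size, and (\ref{union}) applies to them.

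{\bf Preliminary estimators.} Put $K=\lfloor\log n\rfloor$ and $\ep=(\log n)^{-1/2}$. Let $\bar\om$ maximize over $[0,\frac12]$ the cumulated periodogram (cf.\ [G 88], [GL 06])
$$
V(\om')=\sum_{k=1}^K|f(k\om')|^2,\qquad f(x)=\frac1n\sum_{i=1}^n(Y_i-\bar Y)\,e(-ix).
$$
Let $m(x)$ be the average of the $Y_i$ with $i\bar\om\in[x,x+\ep)$ modulo $1$. Choose a maximal $3\ep$-separated subset $\{\bar r_j\}$ of $\{x\in\T:|m(x)-m(x-\ep)|>\sqrt\ep\}$. If the jump positions are known, take $\bar r_j=r_j$ instead. Put $m_j^-=m(\bar r_j-2\ep)$ and $m_j^+=m(\bar r_j+\ep)$. All choices are made measurably, and undefined quantities are set to $0$.

For smooth signals, extra care is needed to separate the period from its multiples. Step 2) below shows that a jump does this automatically.

{\bf 3.1 Lemma: } Assume (H0)+(H1). For almost every $\om\in(0,\frac12)$, almost surely, $\bar\om-\om=O(\ep^2/n)$. For large $n$ there are exactly $\ell$ points $\bar r_j$, which can be numbered so that $\|\bar r_j-r_j\|\le\ep$. Moreover $m_j^-\to S(r_j-)$ and $m_j^+\to S(r_j)$.

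{\bf Proof: } 1) The Fourier coefficients of $S$ satisfy $2\pi\sqrt{-1}\,k\,c_k=\sum_j\rho_je(-kr_j)+o(1)$. The sum on the right has mean square $\sum_j\rho_j^2$ in $k$. Hence, for large $K$,
\begin{equation}\label{four}
\sum_{K/2<k\le K}|c_k|^2\ge c/K,\qquad\sum_{k>K^6}|c_k|^2\le C/K^6 .
\end{equation}
Since the smallest period is $1$, there is a finite set $F$ of positive integers, with greatest common divisor $1$, on which $c_k\neq0$.

Let $D_n(x)=n^{-1}\sum_{i=1}^ne(ix)$. Replace $S$ by its Fourier sum of degree $K^6$. Applying Koksma's inequality to the squared remainder shows that its empirical $L^2$-norm is $O(K^{-3})$. The noise is handled by (\ref{union}), applied on a grid of mesh $n^{-3}$ and to the unit vectors. We obtain, uniformly in $x$,
$$
f(x)=\sum_{0<|l|\le K^6}c_l\,D_n(l\om-x)+O(K^{-3}).
$$
Given $\om'$, call a pair $1\le k\le K$, $0<|l|\le K^6$ {\it matched} if $\|l\om-k\om'\|\le n^{-1/2}$. Two matched pairs satisfy $\|(kl'-k'l)\om\|\le2Kn^{-1/2}$. By (\ref{dioph}), they have the same ratio $l/k$ when $n$ is large. In particular each $k$ has at most one partner. Since $|D_n(x)|\le1/(2n\|x\|)$, uniformly in $\om'$,
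$$
V(\om')=\sum_{\rm matched}|c_l|^2|D_n(l\om-k\om')|^2+O(K^{-2}),\qquad V(\om)=\sum_{k=1}^K|c_k|^2+O(K^{-2}).
$$

2) Since $V(\bar\om)\ge V(\om)$, matched pairs exist at $\bar\om$. Let $l_0/k_0$ be their ratio in lowest terms. If $|l_0|\ge2$, some element of $F$ is missing among the matched values $|l|$, and $V(\bar\om)\le V(\om)-c$. If $|l_0|=1$ and $k_0\ge2$, only values $|l|\le K/2$ occur, and $V(\bar\om)\le V(\om)-c/K$ by (\ref{four}). Both are impossible, so the ratio is $\pm1$.

Comparing $V(\bar\om)$ with $V(\om)$ now gives $|D_n(k(\bar\om\mp\om))|^2\ge1-O(K^{-2})$ for all $k\in F$. We have $|D_n(x)|^2\le1-c\min(1,n^2\|x\|^2)$, and $1$ is an integer combination of $F$. Hence $\|\bar\om\mp\om\|=O(1/(nK))$. As $\bar\om+\om$ stays away from $\Z$, the first assertion follows.

3) The phases $i\bar\om$ and $i\om$ now differ by $O(\ep^2)$. By Koksma's inequality and (\ref{union}), $m(x)=\ep^{-1}\int_x^{x+\ep}S+O(\ep)$ uniformly in $x$. Therefore
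$$
m(x)-m(x-\ep)=\sum_j\rho_j\big(1-\|x-r_j\|/\ep\big)_++O(\ep).
$$
The remaining assertions follow. \halmos

{\bf The estimators.} Let $I_j$ be the set of $i\le n$ for which $i\bar\om-\bar r_j$ has a representative $y_i\in[-2\ep,2\ep)$ modulo $1$. Define
$$
{\cal C}_j(\alpha,\beta)=\sum_{i\in I_j}(m_j^+-m_j^-)\Big(A_i^*-\frac{m_j^++m_j^-}2B_i\Big)\,1\{y_i+\beta i\ge\alpha\}.
$$
Let $\Pi_n^*$ be the probability measure with density proportional to $\exp\sum_j{\cal C}_j(\alpha_j,\beta)$ on $|\beta|\le1/n$, $|\alpha_j|\le1$. We set
\begin{equation}\label{est}
\om_n^*=\bar\om+\int\beta\,d\Pi_n^* .
\end{equation}
Given a loss $g$, let $T_n^g$ minimize $t\mapsto\int g(n^2(t-\bar\om-\beta))\,d\Pi_n^*$ up to $1/n$. With known jump positions, we fix $\alpha_j=0$ in the definition of $T_n^g$. In that case we also define $\hat\om=\bar\om+\hat\beta$, where $\hat\beta$ maximizes $\sum_j{\cal C}_j(0,\beta)$ over $|\beta|\le1/n$.

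For the analysis, write $\beta=\om-\bar\om+h/n^2$ and $\alpha_j=r_j-\bar r_j+z_j/n$. Let $L_j(h,z_j)$ be ${\cal C}_j$ minus its value at $h=z_j=0$. Put $Z_n^*=\exp\sum_jL_j$ on the domain of $\Pi_n^*$, and $Z_n^*=0$ elsewhere. On this domain $|h|+|z_j|\le4n$ for large $n$, and the domain eventually contains any given compact set.

{\bf 3.2 Proposition: } Assume (H0)+(H1).

a) If $\om$ has density $p$, there is a tight sequence $\Xi_n$ such that, with probability tending to $1$,
$$
Z_n^*(h,z)\le\Xi_n\exp\Big(-c\sum_j\min(|h|+|z_j|,\;n\ep)\Big)\qquad\mbox{for all }h,z .
$$

b) For almost every $\om$, almost surely, $\ n^2|\om_n^*-\om|=O\big(n/q_n(\om)+\log n\big)$.

c) For almost every $\om$, $\ P_{\om,S}(N(\om,\hat\om)\ge y)\le Ce^{-cy}+o(1)$ uniformly in $y$. Here $c,C$ do not depend on $\om$.

{\bf Proof: } 1) We work on the event where the conclusions of lemma 3.1 hold and the $m_j^\pm$ are close to their limits. Almost surely it occurs for all large $n$. Put $q=q_n(\om)$.

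Let $E_j=E_j(h,z_j)$ be the set of $i\in I_j$ whose indicator differs from its value at $(0,0)$. At $(0,0)$, the indicator equals $1$ exactly when $i\om$ lies at or to the right of $r_j$. For $i\in I_j$, the value $S(i\om)$ is within $O(\ep)$ of the corresponding one-sided limit. Since $B_i\ge c$,
\begin{equation}\label{drift}
L_j\le-c\,|E_j|+C\,\Big|\sum_{i\in E_j}\pm A_i\Big|,
\end{equation}
where the sign is given by the side of $r_j$ on which $i\om$ lies.

The set $I_j$ contains all $i\le n$ with $\|i\om-r_j\|\le\ep/2$. So for $|h|+|z_j|\le n\ep/2$, the set $E_j$ consists of the indices of the switched points in (\ref{lat}), and does not depend on the data.

On one of the intervals $[0,\frac14]$ and $[\frac34,1]$, the function $ht-z_j$ has constant sign and modulus at least $(|h|+|z_j|)/6$. The corresponding indices contain at least $n/(8q)$ blocks of length $q$. Apply lemma 2.1 b) to an arc of length $\min\{(|h|+|z_j|)/6n,\ \ep/2\}$ on the appropriate side of $r_j$. This gives
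\begin{equation}\label{count}
|E_j|\ \ge\ \min\Big(\frac{|h|+|z_j|}{48},\frac{n\ep}{16}\Big)-\frac{3n}{8q}.
\end{equation}
By (\ref{union}) and (\ref{drift}), almost surely for large $n$ and for all parameters,
\begin{equation}\label{crude}
L_j\le-c\,|E_j|+C\log n .
\end{equation}
Since $n/q=O(\sqrt n)$, we conclude that $L_j\le-cn\ep$ whenever $|h|+|z_j|>n\ep/2$.

2) We prove a). By lemma 2.1 a), $q\ge36n/H$ outside an event of probability $O(1/H)$. Assume this, and consider $k\le|h|+|z_j|\le\min(k+1,n\ep/2)$ for an integer $k\ge H$. Then $|E_j|\ge k/96$ by (\ref{count}).

By lemma 2.1 b), only $O(k)$ lattice points have $0<t\le1$ and $|w|\le k+1$. Lines split them in $O(k^2)$ ways. By (\ref{basic}), for each split the last term in (\ref{drift}) exceeds $c|E_j|/2$ with probability at most $Ce^{-c'k}$. Summing over $k$, with probability $1-O(e^{-cH})-o(1)$ we have $L_j\le-c(|h|+|z_j|)$ throughout $H\le|h|+|z_j|\le n\ep/2$.

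For $|h|+|z_j|\le H$, $L_j$ is bounded by a constant times a sum of $O(H)$ variables $|A_i|$. With the end of step 1), this proves a).

3) We prove b). By (\ref{dioph}), every point of (\ref{lat}) with $0<t\le1$ has $|w|\ge c/n$. So $Z_n^*=1$ on a cube of side $c/n$, and $\int Z_n^*\ge cn^{-1-\ell}$. The domain has polynomial volume. By (\ref{crude}), if $C'$ is large, the set $\{\max_j|E_j|>C'\log n\}$ has $\Pi_n^*$-mass at most $n^{-2}$. Outside this set, $|h|=O(n/q+\log n)$ by (\ref{count}). Since $|h|\le4n$ everywhere, b) follows.

4) We prove c). Here $z=0$, and by step 1) the maximizer eventually satisfies $|h|\le n\ep/2$. In this range $\sum_j|E_j|=N(\om,\om+h/n^2)$, and the sets $E_j$ increase with $|h|$ on either side of $0$. So at most two configurations $(E_j)_j$ have total size $k$. By (\ref{drift}) and (\ref{basic}), each has $\sum_jL_j\ge0$ with probability at most $Ce^{-ck}$. Sum over $k\ge y$. \halmos

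{\bf 3.3 Proof of theorem 1.2: } 1) Fix $S$ and let $\om$ have density $p$. On a compact set of $(h,z)$, both $\log Z_n^*$ and $\log\widetilde Z_n$ are sums over the switched points, whose number is tight. By lemma 3.1, corresponding terms differ by $o_P(1)$. With (\ref{tilde}),
\begin{equation}\label{close}
Z_n^*-Z_n\ \longrightarrow\ 0\qquad\mbox{in $L^1_{loc}$, in probability.}
\end{equation}
By theorem 1.1 b) and proposition 3.2 a), $Z_n^*$ converges in law to $Z$ in $L^1((1+|h|)\,dh\,dz)$. The same arguments apply with $z$ fixed at $0$. Since $Z>0$, the densities $\pi_0,\pi_1$ exist and have first moments. The $h$-marginal $\pi_n^*$ of $\Pi_n^*$ converges in law, in $L^1((1+|h|)dh)$, to $\pi_1$; with known positions it converges to $\pi_0$. This proves c).

2) We prove b). Let $(\om,r')$ have density $p\otimes p'$. For almost every $r'$ the signal $S_{r'}$ satisfies (H0), since a shorter period would force a rational difference between two jump positions. So step 1) applies conditionally on $r'$.

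Let $U=(U_0,U')$ be uniform on $Q_H=[-H,H]^{1+\ell}$ and independent of everything else. Condition on the observation and on $(\om+U_0/n^2,\;r'+U'/n)$. In local coordinates around the true value, the parameter then has conditional density proportional to
$$
Z_n(h,z)\;p(\om+h/n^2)\;p'(r'+z/n)\;1_{U+Q_H}(h,z).
$$
As $H\to\infty$, the cube $U+Q_H$ contains any given compact set with probability tending to $1$. By (\ref{close}), continuity of the priors and step 1), the expected total variation distance between this conditional law and $\Pi_n^*$ tends to $0$, when first $n\to\infty$ and then $H\to\infty$.

Since $g$ is bounded, it follows that, uniformly over all estimators $T$, with $t_n=n^2(T-\om)$,
$$
E\,g(t_n)=E\int g(t_n-h)\,\pi_n^*(h)\,dh+o(1).
$$
The main term is at least $E\inf_t\int g(t-h)\pi_n^*(h)\,dh$, with equality up to $1/n$ for $T=T_n^g$. This infimum is a bounded, $L^1$-continuous functional of $\pi_n^*$. By step 1), its expectation tends to $\int R_1(g,S_{r'})p'(r')\,dr'$. This proves b).

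3) The proof of a) is the same, with $r'=r$, $z=0$ and a one-dimensional $U$. \halmos

\section*{4. Proofs: frequencies near rationals}

Near a reduced fraction $a/q$ with $q\le n$, we use the coordinate $\tau$ defined by $\om=a/q+\tau/(qn)$. The {\it gaps} of $a/q$ are the intervals $J=a/q+V/(qn)$, where $V$ is a window of $qr$. Let $\zeta_-\in[-1,0)$ and $\zeta_+\in(0,1]$ be the endpoints of the union of these windows.

Call $q$ {\it $\eta$-regular} if each $\|qr_j\|$ is either $0$ or at least $\eta$. Then $|\zeta_\pm|\ge\eta$. For small $\eta$, Weyl's theorem shows that the other $q$ have upper density at most $2\ell\eta$.

{\bf 4.1 Lemma: } Every breakpoint has $\tau=n\zeta/i$ with $\zeta\in W(qr)$ and $1\le i\le n$. For each $\zeta\in W(qr)$, all $i\le n$ in some residue class modulo $q$ occur. A gap $J$ has no breakpoint in its interior, and
\begin{equation}\label{flat}
\|P^n_{\om}-P^n_{\om'}\|_{TV}\le C\sqrt n/q\qquad\mbox{for }\om,\om'\in J .
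\end{equation}

{\bf Proof: } The breakpoint $(k+r_j)/i$ has $\tau=n\zeta/i$ with $\zeta=qr_j+qk-ai$. Since $a$ is prime to $q$, the solutions $i$ for given $j$ and $\zeta$ form a residue class. As $|\tau|\ge|\zeta|$, with the same sign, $\tau$ is not interior to a window. So on $J$ each input varies by at most $Cn|J|\le C/q$. Apply (\ref{basic}). \halmos

{\bf 4.2 Proof of theorem 1.3: } 1) Fix small $\alpha,\eta>0$ and let $M>360$. The intervals $|\tau|\le15$ around the reduced fractions with $q\le12n/M$ are disjoint. Let $\cal J$ be the family of gaps of the fractions $a/q\in(0,\frac12)$ with $\alpha n/M\le q\le12n/M$.

On each component of $G$, each coordinate is constant or has no atoms. So the windows depend continuously on $u$ outside a $\nu$-null set. Integrating out $y$ in (\ref{farey}), we get
\begin{equation}\label{sum}
\sum_{J\in\cal J}p(a/q)\Big(|J|-\frac{2M}{n^2}\Big)_+\longrightarrow\ \frac6{\pi^2}\int\sum_V\int_{\alpha/M}^{12/M}\Big(\frac{|V|}x-2M\Big)_+x\,dx\,d\nu=\frac{\gamma/4-O(\alpha)}M .
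\end{equation}
Here we used $|V|\le1$ and $\int_0^\infty(|V|-2Mx)_+\,dx=|V|^2/(4M)$.

2) By (\ref{flat}), the laws on any $J\in\cal J$ agree up to $O(n^{-1/2})$. An interval of length $2M/n^2$ misses a part of $J$ of length at least $(|J|-2M/n^2)_+$. So the Bayes risk of every estimator is at least the left side of (\ref{sum}), up to $o(1)$. By theorem 1.2 a), letting $\alpha\to0$ gives $R_0\ge\gamma/(4M)$.

3) For the upper bound, let $J^+$ be $J$ dilated about $a/q$ by the factor $1+\eta$. Let $T$ be the midpoint of $J$ if $\hat\om\in J^+$ for some $J\in\cal J$, and $T=\hat\om$ otherwise. We bound the probability of $n^2|T-\om|>M$ by proposition 3.2 c). Its terms $o(1)$ disappear as $n\to\infty$, by dominated convergence.

Suppose first that $\om$ lies in none of the intervals $|\tau|\le14$ with $q\le12n/M$. Then $q_n(\om)>12n/M$. By lemma 2.1 c), $n^2|\hat\om-\om|\le M$ outside an event of probability $Ce^{-cM}$. In that case $|\hat\tau|>2$ for each of these fractions, so $T=\hat\om$.

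The intervals $|\tau|\le14$ with a given $q$ have total length at most $28/n$. So all of them together have prior mass $O(1/M)$. Those with $q<\alpha n/M$, or with $q$ not $\eta$-regular, have mass $O((\alpha+\eta)/M)$. In the remaining intervals there are three cases. Below, $c$ may depend on $\alpha$ and $\eta$, and $M$ is large.

i) $\om$ lies in a gap $J$. If $\hat\om\notin J^+$, then $\hat\om$ is separated from $\om$ either by the breakpoints at $\tau=0$, or by the breakpoints $n\zeta_\pm/i$ with $n/(1+\eta)<i\le n$. By lemma 4.1, $N(\om,\hat\om)\ge\eta n/(2q)-1\ge cM$. So $T$ is the midpoint of $J$ outside an event of probability $Ce^{-cM}$. By (\ref{sum}), this case contributes at most $\gamma/(4M)+Ce^{-cM}$.

ii) $\tau>(1+3\eta)\zeta_+$, or symmetrically $\tau<(1+3\eta)\zeta_-$. Put $\eta'=\min(\alpha,\eta^2)$. The intervals $(\tau-\eta',\tau)$ and $(\tau,\tau+\eta')$ lie beyond $(1+\eta)\zeta_+$. Each contains at least $n\eta\eta'/(225q)-1\ge cM$ breakpoints $n\zeta_+/i$. So outside an event of probability $Ce^{-cM}$, we have $T=\hat\om$ and $n^2|T-\om|\le\eta'n/q\le M$.

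iii) The remaining values of $\tau$ form a set of length at most $6\eta$. They have total prior mass $O(\eta/M)$.

Hence $\limsup_{M\to\infty}MR_0\le\gamma/4+C(\alpha+\eta)$, with $C$ independent of $\alpha$ and $\eta$. Let $\alpha,\eta\to0$. \halmos

{\bf 4.3 Proof of theorem 1.4: } 1) Since $\psi$ is monotone, the series converges if and only if $\sum_m1/\psi(2^m)$ does. Assume convergence. Then $\log n=o(\psi(n))$, because $\sum_{\sqrt n\le k\le n}1/(k\psi(k))\ge c\log n/\psi(n)$.

The function $q_n(\om)$ is nondecreasing in $n$. If $q_n(\om)\le Mn/\psi(n)$ for some $2^m\le n<2^{m+1}$, then $q_{2^m}(\om)\le M2^{m+1}/\psi(2^m)$. By lemma 2.1 a), this set has measure at most $16M/\psi(2^m)$. By Borel--Cantelli, $n/q_n(\om)=o(\psi(n))$ for almost every $\om$. Proposition 3.2 b) now gives a).

2) For b) we use two classical results. Let $\varphi$ be Euler's function.

{\it Duffin and Schaeffer} [DS 41]: let $f\ge0$ satisfy $\sum f(q)=\infty$, and let $\sum_{q\le Q}f(q)\varphi(q)/q\ge c\sum_{q\le Q}f(q)$ for infinitely many $Q$. Then almost every $\om$ satisfies $|\om-a/q|<f(q)/q$ for infinitely many reduced fractions.

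{\it Cassels' lemma}, in the form of [Ga 61, lemma 2]: let $I_k$ be intervals in a bounded set with $|I_k|\to0$, and let $U_k\subset I_k$ be measurable with $|U_k|\ge c|I_k|$. Then $\limsup I_k$ and $\limsup U_k$ have the same measure.

3) Assume divergence, and fix integers $M,B\ge1$. Fix $\eta$ so small that the $\eta$-regular $q$ have lower density above $\frac12$. Put $\psi_1=3BM\psi/\eta$. Let $n(q)$ be the least $n$ with $n/\psi_1(n)\ge q$. It is finite because the series diverges, it is nondecreasing, and $n(q)\ge q$. Moreover
$$
\sum_q\frac1{n(q)}\ \ge\ \frac12\sum_m2^{-m}\,\#\{q:n(q)\le2^m\}\ \ge\ \frac12\sum_m2^{-m}\Big\lfloor\frac{2^m}{\psi_1(2^m)}\Big\rfloor=\infty .
$$
Put $f(q)=1/n(q)$ if $q$ is $\eta$-regular and $n(q)\le q^{4/3}$, and $f(q)=0$ otherwise.

The function $\varphi(q)/q\le1$ has mean value $6/\pi^2>\frac12$. So its sum over the regular $q\le Q$ is at least $cQ-C$. The terms with $n(q)>q^{4/3}$ form a convergent series. Partial summation therefore gives
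$$
\sum_{q\le Q}f(q)\frac{\varphi(q)}q\ \ge\ c\sum_{q\le Q}\frac1{n(q)}-C .
$$
By [DS 41], almost every $\om$ lies in infinitely many of the intervals $I_{a/q}=\{|\om-a/q|<1/(q\,n(q))\}$ with $f(q)>0$.

4) Take such an interval inside $(0,\frac12)$, and put $n=n(q)$. Let $J$ be a gap of $a/q$. Then $|J|\ge\eta/(qn)\ge3BM\psi(n)/n^2$. By (\ref{flat}), the laws on $J$ agree up to $Cq^{-1/3}$.

Split $J$ into $B$ equal intervals. Under the law at the midpoint of $J$, one of them contains $T_n$ with probability at most $1/B$. Let $U_{a/q}$ be its open middle third. Then $|U_{a/q}|\ge\eta|I_{a/q}|/(6B)$, and
$$
P_{\om,S}\big(n^2|T_n-\om|\le M\psi(n)\big)\le\frac1B+Cq^{-1/3}\qquad\mbox{for }\om\in U_{a/q}.
$$
By Cassels' lemma, almost every $\om\in(0,\frac12)$ lies in infinitely many $U_{a/q}$. For such $\om$, the upper limit in b) is at least $1-1/B$. Intersecting over all integers $M$ and $B$ proves b). \halmos

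\vskip0.5cm
{\Large\bf References}

[AC 14]\quad Athreya, J., Cheung, Y.: A Poincar\'e section for the horocycle flow on the space of lattices. Int.\ Math.\ Res.\ Not., 2643--2690 (2014).

[BCZ 00]\quad Boca, F., Cobeli, C., Zaharescu, A.: Distribution of lattice points visible from the origin. Comm.\ Math.\ Phys.\ {\bf 213}, 433--470 (2000).

[C 07]\quad Castillo, I.: Semi-parametric second-order efficient estimation of the period of a signal. Bernoulli {\bf 13}, 910--932 (2007).

[DS 41]\quad Duffin, R., Schaeffer, A.: Khintchine's problem in metric Diophantine approximation. Duke Math.\ J.\ {\bf 8}, 243--255 (1941).

[EM 04]\quad Elkies, N., McMullen, C.: Gaps in $\sqrt n$ mod $1$ and ergodic theory. Duke Math.\ J.\ {\bf 123}, 95--139 (2004).

[E 61]\quad Estermann, T.: On Kloosterman's sum. Mathematika {\bf 8}, 83--86 (1961).

[Ga 61]\quad Gallagher, P.: Approximation by reduced fractions. J.\ Math.\ Soc.\ Japan {\bf 13}, 342--345 (1961).

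[GL 06]\quad Gassiat, E., L\'evy-Leduc, C.: Efficient semiparametric estimation of the periods in a superposition of periodic functions with unknown shape. J.\ Time Ser.\ Anal.\ {\bf 27}, 877--910 (2006).

[G 88]\quad Golubev, G.: Estimating the period of a signal of unknown shape corrupted by white noise. Problems Inform.\ Transmission {\bf 24} (1988).

[HR 97]\quad Hall, P., Raimondo, M.: Approximating a line thrown at random onto a grid. Ann.\ Appl.\ Probab.\ {\bf 7}, 648--665 (1997).

[HR 98]\quad Hall, P., Raimondo, M.: On global performance of approximations to smooth curves using gridded data. Ann.\ Statist.\ {\bf 26}, 2206--2217 (1998).

[HK 10]\quad H\"opfner, R., Kutoyants, Yu.: Estimating a periodicity parameter in the drift of a time inhomogeneous diffusion. arXiv:1010.5105 (2010).

[HK 11]\quad H\"opfner, R., Kutoyants, Yu.: On frequency estimation of periodic ergodic diffusion process. arXiv:1108.5314 (2011).

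[IH 81]\quad Ibragimov, I., Khasminskii, R.: Statistical estimation. Springer 1981.

[KN 74]\quad Kuipers, L., Niederreiter, H.: Uniform distribution of sequences. Wiley 1974.

[MS 10]\quad Marklof, J., Str\"ombergsson, A.: The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems. Ann.\ of Math.\ {\bf 172}, 1949--2033 (2010).

[S 26]\quad Serra, P.: A semi-parametric Bernstein-von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821 (2026).

[SV 18]\quad Str\"ombergsson, A., Vishe, P.: An effective equidistribution result for ${\rm SL}(2,\R)\ltimes(\R^2)^{\oplus k}$ and application to inhomogeneous quadratic forms. arXiv:1811.10340 (2018).

\end{document}
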